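# Optimality of Demand Points for Weber Problems Using a Concave Power of Distance

Claude

*Autonomous unpublished manuscript*

This paper considers the single facility Weber problem in a finite-dimensional normed space when cost is proportional to the $K$th power of distance, $0<K<1$. We ask how many demand points are needed before all of them can fail to be globally optimal. More than $1/(1-2^{-K})$ are needed under any norm, and this is best possible for rectangular distance in sufficiently high dimension. As $K\to0$, the number needed is of order $1/K$ in every fixed space of dimension at least two, except the Euclidean plane. There it is asymptotic to $8K^{-1}\ln(1/K)$ for arbitrary weights, and to $24/(\pi^2K^2)$ for equal weights.

ECONOMIES OF DISTANCE are often modeled by raising distance to a power $K<1$. Cooper (1968) introduced this model for Euclidean distances, and Morris (1981) extended it to $l_p$ distances. They showed that every demand point becomes a local minimum of the cost. In Morris's experiments with seven demand points and $K=0.15$, most runs of the Weiszfeld algorithm ended at a nonoptimal point, and the optimum was obtained by searching a grid.

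The local minima that trap the algorithm suggest another method, which is to evaluate the cost at each demand point and keep the best. This paper asks for which problem sizes that method is exact, whatever the locations and weights. Table I gives the answer for small $K$. It singles out the most familiar setting of location theory, the Euclidean plane, from all other normed spaces.

**TABLE I**

LEAST NUMBER OF DEMAND POINTS FOR WHICH NONE NEED BE OPTIMAL, AS $K\to0$

| Space | Arbitrary weights | Equal weights |
|---|---|---|
| Euclidean plane | $\sim 8K^{-1}\ln(1/K)$ | $\sim 24/(\pi^2K^2)$ |
| Any other fixed space of dimension $\ge2$ | order $1/K$ | order $1/K$ |

We first formalize the question and prove a bound valid for every norm and every $0<K<1$. We then show that its order is correct outside the Euclidean plane. The last two sections treat the plane, with arbitrary and with equal weights.

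## 1. FORMALIZATION

Let $X$ be a real finite-dimensional normed space. Given distinct demand points $a_1,\dots,a_n\in X$ and weights $w_j>0$, the problem is

$$\text{minimize } C(x)=\sum_{j=1}^n w_j\|x-a_j\|^K,\qquad 0<K<1. \tag{1}$$

Call the problem *exceptional* if no demand point minimizes $C$. Let $n_X(K)$ be the least $n$ for which an exceptional problem exists, and let $\bar n_X(K)$ be the least such $n$ when all $w_j=1$. On a line there are no exceptional problems, because $C$ is concave between consecutive demand points. We call $X$ a *Euclidean plane* if it is two-dimensional and its norm comes from an inner product. Among the spaces $l_p^N$ this means $p=N=2$.

Earlier conditions for optimality at a demand point depend on the data. The majority theorem of Witzgall (1964) requires one point to carry half the weight. It applies to (1) because $\|x-y\|^K$ is a metric. Juel and Love (1981) gave a necessary and sufficient test for $K=1$ and arbitrary norms. Drezner and Goldman (1991) found, for planar $l_p$ problems with $K=1$, the smallest set containing an optimum for every choice of weights. Levy (1967) showed that concave costs on a network are minimized at a node, whereas Hansen et al. (1985) treated nonlinear costs in the plane by branch and bound. We know of no earlier estimate of $n_X(K)$ or $\bar n_X(K)$.

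The first result extends the familiar factor $2(1-1/n)$ for $K=1$.

THEOREM 1. *For every norm and $0<K<1$,*

$$\min_i C(a_i)\le\lambda\min_x C(x),\qquad \lambda=\max\{1,\;2^K(1-1/n)\}.$$

*The factor is attained with equal weights in $l_1^N$ when $N\ge n$. In particular, $n_X(K)>1/(1-2^{-K})>1/(K\ln2)$.*

*Proof.* Suppose $C(a_i)>\lambda C(x)$ for all $i$. Then $r_j=\|x-a_j\|>0$ for all $j$. Put $v_j=w_jr_j^K$ and $f(t)=(1+t)^K-\lambda$. The triangle inequality gives

$$\lambda v_i<\sum_{j\ne i}v_jf(r_i/r_j).$$

Note that $f(1)>0$, and that

$$\frac{Kf(t)}{tf'(t)}=1-\lambda\,\frac{(1+t)^{1-K}-1}{t}-\frac{\lambda-1}{t}$$

is increasing. Hence $\ln f$ is a concave function of $\ln t$ on the interval where $f>0$. Its tangent at $t=1$ supplies an $\alpha$ with $f(t)\le f(1)t^\alpha$ for all $t>0$.

The numbers $y_i=v_ir_i^{-\alpha}$ therefore satisfy $\lambda y_i<f(1)\sum_{j\ne i}y_j$. Summing over $i$ gives $\lambda<(n-1)(2^K-\lambda)$, contrary to the definition of $\lambda$.

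For sharpness, take $n$ coordinate unit vectors in $l_1^N$ with unit weights. Then $C(0)=n$ and $C(a_i)=(n-1)2^K$. ∎

For $n=7$ the factor is one whenever $K\le\log_2(7/6)=0.222\ldots$. Thus seven evaluations of $C$ solve each of Morris's problems with $K=0.15$.

## 2. SPACES OTHER THAN THE EUCLIDEAN PLANE

Moving the facility from the origin to a demand point eliminates one term of (1). For small $K$, the change in the other terms is governed by a logarithmic potential. For a finite measure $\mu$ with compact support not containing the origin, define

$$P_\mu(x)=\int\ln\frac{\|x-a\|}{\|a\|}\,d\mu(a).$$

LEMMA 1. *Suppose $\mu$ is such a probability measure, balls of radius $r$ have measure $O(r)$ uniformly, and $P_\mu\ge c>0$ on the support of $\mu$. Then $\bar n_X(K)\le\lceil4/(cK)\rceil+1$ for small $K$.*

*Proof.* Draw $n=\lceil4/(cK)\rceil+1$ points independently from $\mu$. They are distinct with probability one. Put

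$$Z_{ij}=\|a_j\|^K\ln(\|a_i-a_j\|/\|a_j\|).$$

Given $a_i$, the $Z_{ij}$ with $j\ne i$ are independent. They have uniformly bounded fourth moments, and their mean is at least $c-O(K)\ge3c/4$. The fourth moment inequality shows that $\sum_{j\ne i}Z_{ij}<(n-1)c/2$ has probability $O(n^{-2})$. So some sample avoids this event for every $i$. For that sample, $y^K-1\ge K\ln y$ gives

$$C(a_i)-C(0)\ge-\|a_i\|^K+K\sum_{j\ne i}Z_{ij}\ge2-\|a_i\|^K>0.\qquad∎$$

In the next two lemmas $X$ is two-dimensional. Identify it with $\mathbb C$, write $|z|$ for the ordinary modulus, and let $\sigma_\rho$ be the uniform probability measure on $|a|=\rho$. The first lemma rests on a classical fact about chords of a circle.

LEMMA 2. *For every norm on the plane, $P_{\sigma_\rho}(x)=0$ when $|x|\le\rho$.*

*Proof.* Write $\ln\|z\|=\ln|z|+h(\arg z)$, where $h$ is continuous with period $\pi$. The mean of $\ln|a-x|$ under $\sigma_\rho$ is $\ln\rho$. On the circle,

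$$e^{2i\arg(a-x)}=\frac{a(a-x)}{\rho^2-\bar xa}.$$

The right side is analytic in $|a|\le\rho$, after cancellation if $|x|=\rho$, and it vanishes at $a=0$. Its positive powers therefore have mean zero. So $\arg(a-x)$ is uniformly distributed modulo $\pi$, and the mean of $h(\arg(a-x))$ does not depend on $x$. ∎

Let $\mathcal T$ be the set of smooth nonnegative functions with compact support in $\mathbb C\setminus\{0\}$, regarded as densities.

LEMMA 3. *If a norm on the plane is not Euclidean, there is an even $\chi\in\mathcal T$ such that $P_\chi(x)>0$ for all sufficiently small $x\ne0$.*

*Proof.* Put $f=\ln\|\cdot\|$. The function $P_\chi$ is smooth, and its Hessian at the origin is $H(\chi)=\int f\,D^2\chi$. Replacing $\chi$ by its even part preserves this Hessian and makes the gradient at the origin vanish. It suffices to make $H(\chi)$ positive definite.

Suppose this is impossible. Separating convex cones gives a nonzero positive semidefinite matrix $A$ with $\operatorname{tr}AH(\chi)\le0$ for all $\chi\in\mathcal T$. Each $\chi$ lies below a radial $\chi_0\in\mathcal T$, and $H(\chi_0)=0$ by Lemma 2. Applying the inequality also to $\chi_0-\chi$ yields $\operatorname{tr}AH(\chi)=0$. Thus $\operatorname{tr}(AD^2f)=0$ in the sense of distributions on $\mathbb C\setminus\{0\}$.

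If $A$ has rank one, $f$ is affine on some line missing the origin. This is impossible, since $f$ tends to $+\infty$ at both ends of that line. If $A$ has rank two, a linear change of coordinates makes $f$ harmonic. In the new coordinates $f=\ln|z|+h(\arg z)$ with $h''=0$. Since $h$ is periodic it is constant, and the norm is Euclidean. ∎

THEOREM 2. *If $\dim X\ge2$ and $X$ is not a Euclidean plane, there is a constant $c_X$ such that, for small $K$,*

$$\frac1{K\ln2}<n_X(K)\le\bar n_X(K)\le\frac{c_X}{K}.$$

*Proof.* By Theorem 1, it remains to find a measure for Lemma 1.

Suppose $X$ has a non-Euclidean two-dimensional subspace. Work in that subspace and take $\chi$ from Lemma 3. Choose $\rho$ so small that $P_\chi>0$ on $|x|=\rho$, and that $\|x-a\|\ge2\|a\|$ whenever $|a|=\rho$ and $x$ is in the support of $\chi$. Let $\mu=\chi+M\sigma_\rho$. On the circle, $P_\mu=P_\chi>0$ by Lemma 2. On the support of $\chi$, $P_\mu\ge P_\chi+M\ln2$, which is positive for large $M$. Normalize $\mu$ to have mass one.

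Otherwise the parallelogram law holds throughout $X$, so $X$ is Euclidean and $\dim X\ge3$. Let $\mu$ be uniform on the unit sphere of a three-dimensional subspace. On this sphere,

$$P_\mu=\tfrac14\int_{-1}^1\ln(2-2y)\,dy=\ln2-\tfrac12>0.\qquad∎$$

## 3. THE EUCLIDEAN PLANE

From now on $X=\mathbb C$ with the ordinary modulus, and the subscript $X$ is dropped. Put $L=\ln(1/K)$. We assume $K$ is smaller than a suitable absolute constant. Implied constants are absolute unless stated otherwise.

Here the logarithmic potential is harmonic away from the demand points, so Lemma 3 fails. The positive curvature it provided must come from the term of order $K^2$ in the cost. The following construction amplifies that term through concentric rings of rapidly increasing weight.

LEMMA 4. $K\,n(K)\le8L+O(\ln L)$.

*Proof.* Set $\delta=1/L$ and

$$\kappa=\delta\sum_{i\ge1}ie^{-4i\delta}=\frac{\delta}{4\sinh^22\delta},\qquad m=\Big\lceil\frac{1+\delta}{K\kappa}\Big\rceil,\qquad J=\Big\lceil\frac L2\ln\frac{108L}{K}\Big\rceil,\qquad T=J\delta.$$

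For $k=0,\dots,J$ and each $m$th root of unity $\eta$, place weight $e^{(4-K)k\delta}/m$ at $e^{k\delta}\eta$. We have $Km=16\delta(1+O(\delta))$ and $T=L/2+O(\ln L)$. Hence the number of points satisfies $Km(J+1)=8L+O(\ln L)$.

By symmetry it suffices to show that $C(e^t)>C(0)$ for $t=k\delta$, $0\le k\le J$. Now

$$C(e^t)-C(0)=\sum_{l=0}^Je^{4l\delta}\,\Phi(e^{(k-l)\delta}),\qquad \Phi(y)=\frac1m\sum_\eta\big(|1-y\eta|^K-1\big).$$

Use $e^x-1\ge x$ with the identities $\prod_\eta|1-y\eta|=|1-y^m|$ and $\prod_{\eta\ne1}|1-\eta|=m$. This gives

$$\Phi(1)\ge-1/m,\qquad \Phi(y)\ge K\ln^+y-2Ke^{-m\delta}\quad(|\ln y|\ge\delta). \tag{2}$$

When $y\le1/2$, the term $K^2y^2/108$ may be added to the second bound. Indeed, $e^x-1\ge x+x^2/3$ for $x\ge-1$. At least a quarter of the roots have $\operatorname{Re}\eta\le-1/2$, and for these $\ln|1-y\eta|\ge y/3$.

The main terms from the rings $l<k$ add up to $K$ times

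$$e^{4t}\delta\sum_{i=1}^kie^{-4i\delta}=\kappa e^{4t}-\delta\sum_{i\ge1}(k+i)e^{-4i\delta}\ge\kappa e^{4t}-\frac{L(1+4t)}{16}.$$

Ring $k$ contributes at least $-K\kappa e^{4t}/(1+\delta)$, and $\kappa\delta/(1+\delta)\ge1/20$. The exponential errors in (2) total $o(K)$, because $m\delta\sim16/(KL^2)$. Using the additional term for ring $J$ only, we obtain

$$\frac{C(e^t)-C(0)}K\ge\frac{e^{4t}}{40}-\frac{L(1+4t)}{16}+\frac{Ke^{2T+2t}}{108}\,\mathbf 1_{\{t\le T-1\}}.$$

If $t\le T-1$, the last term is at least $Le^{2t}$ and exceeds the negative term. If $t>T-1$, then $e^{4t}\ge K^{-2}$ while the negative term is $O(L^2)$. ∎

To prove that no arrangement does essentially better, take an exceptional problem and put the origin at a minimizer. Multiply the weights by a constant so that the numbers $s_j=w_j|a_j|^{K-2}$ sum to one. Call the resulting problem *normalized*, and define

$$U(z)=\frac{C(z)-C(0)}K=\sum_js_j|a_j|^2\,\frac{|1-z/a_j|^K-1}{K}.$$

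The function $U$ is subharmonic. Stationarity at the origin gives $\sum s_ja_j=0$. Together with $(y^{K/2}-1)/K\le(y-1)/2$, this yields

$$0\le U(z)\le|z|^2/2. \tag{3}$$

Dividing all $a_j$ by $r>0$ while keeping the $s_j$ gives another normalized problem, with $U(z)$ replaced by $r^{-2}U(rz)$.

The next lemma surrounds each demand point by a small circle on which $U$ is large, however closely the other points cluster. Its averaging device comes from the classical $\cos\pi\rho$ theorem (see Hayman 1989).

LEMMA 5. *In a normalized problem, each $a_j$ is the center of a circle $\Gamma_j$ of radius $\rho_j\in[K^{11}|a_j|,\,K^3|a_j|]$ on which*

$$U(z)\ge w_j\rho_j^K/K-K^2|a_j|^2.$$

*Proof.* Rescale so that $|a_j|=1$. Let $d_i=|a_i-a_j|$ and $I=\{i:d_i\le1/2\}$. Then $\sum_{i\in I}w_i\le3$.

Put $G(y)=|y|^{K-2}y$. By stationarity, the gradient of the terms of $U$ with $i\notin I$ is

$$\sum_{i\notin I}s_i|a_i|^{2-K}\big[G(z-a_i)-G(-a_i)\big]+\sum_{i\in I}s_ia_i.$$

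This is $O(1)$ on $|z-a_j|\le1/4$. For $|a_i|\le4$ use $|z-a_i|\ge1/4$, and for $|a_i|>4$ use $\|DG(y)\|=|y|^{K-2}$. Since $U(a_j)\ge0$, on $|z-a_j|=r\le1/4$ we have

$$U(z)\ge\frac{w_jr^K}K+h(r)-O(r),\qquad h(r)=\frac1K\sum_{i\in I,\,i\ne j}w_i\big(|r-d_i|^K-d_i^K\big).$$

For $d>0$,

$$\int_0^\infty\big(|r-d|^K-d^K\big)r^{-3/2}\,dr\ge Kd^K\int_0^\infty\ln|1-r/d|\;r^{-3/2}\,dr=0.$$

The last equality follows by substituting $r=dy^2$. An antiderivative of $y^{-2}\ln|1-y^2|$ is $-y^{-1}\ln|1-y^2|-\ln|(1+y)/(1-y)|$, which extends continuously across $1$ and vanishes at $0$ and $\infty$.

The integrand on the left changes sign once, from negative to positive. Its integral over any interval $[r_1,\infty)$ is therefore nonnegative. Also $|r-d|^K-d^K\le r^K$. With $r_1=K^{11}$ and $r_2=K^3$, it follows that

$$\int_{r_1}^{r_2}h(r)r^{-3/2}\,dr\ge-\frac3K\int_{r_2}^\infty r^{K-3/2}\,dr\ge-\frac{12}{K\sqrt{r_2}}.$$

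Since $\int_{r_1}^{r_2}r^{-3/2}dr\ge r_1^{-1/2}$, some $r\in[r_1,r_2]$ has $h(r)\ge-12K^3$. Take $\rho_j=r$. The total error is $O(K^3)$, which is less than $K^2$. ∎

Write $z=e^{t+i\theta}$ and $g(z)=KL|z|^2\cosh(t/L)$. Double integrals below are taken over the cylinder with respect to $dt\,d\theta$. We now bound an energy by the number of demand points, using the logarithmic test function method of Moser (1961).

LEMMA 6. *For a normalized problem there is a locally Lipschitz function $u(t,\theta)\ge\ln(1+U/g)$, tending to zero as $|t|\to\infty$, such that*

$$\iint\big[u_t^2+u_\theta^2+(2-1/L)^2(1-e^{-u})\big]\le2\pi Kn+O(1). \tag{4}$$

*Proof.* Remove the cusps of $U$ by setting

$$V=U+\frac1K\sum_jw_j\big(\rho_j^K-|z-a_j|^K\big)^+,\qquad W=V+g,\qquad u=\ln(W/g).$$

If $|z-a_j|<\rho_j$, then $w_j\rho_j^K\le4s_j|z|^2$. So (3) gives $V\le5|z|^2/K$, and $0\le u\le2L$.

Near the origin, $V=U$ is smooth and vanishes together with its gradient. Near infinity, $V$ and $|z||\nabla V|$ are $O(|z|^K)$. Hence $u$, $u_t$ and $u_\theta$ are $O(e^{-|t|/L})$ as $|t|\to\infty$. The constants in these estimates depend on the problem.

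The distributional Laplacian of $V$ is the measure

$$\Delta V=2\pi\sum_jw_j\rho_j^K\,\sigma_j+(q_1+q_2)\,dA.$$

Here $\sigma_j$ is the uniform probability measure on $\Gamma_j$. The density $q_1$ is the sum of the terms $Kw_j|z-a_j|^{K-2}$ with $|z-a_j|\ge|a_j|/2$, and $q_2$ is the sum of those with $\rho_j<|z-a_j|<|a_j|/2$. Thus

$$q_1\le4K,\qquad \int\frac{q_2}{|z|^2}\,dA\le8\pi K\sum_js_j\ln\frac{|a_j|}{\rho_j}\le88\pi KL.$$

These imply $\int q_1/g\,dA\le8\pi^2$ and $\int q_2/g\,dA\le88\pi$. On $\Gamma_j$ we have $g\ge K^2|a_j|^2$, so Lemma 5 gives $W\ge w_j\rho_j^K/K$. Each circle therefore contributes at most $2\pi K$ to the following integral:

$$\int\frac{d(\Delta V)}W\le2\pi Kn+O(1). \tag{5}$$

Put $\gamma(t)=\ln g$. On the cylinder the Laplacian of $g$ is $(\gamma'^2+\gamma'')g$. Green's identity is conformally invariant. Apply it to $W$ with the Lipschitz test function $\tau(t)/W$, where $\tau$ is smooth with compact support. Using $\ln W=u+\gamma$, we get

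$$\int\frac{\tau\,d(\Delta V)}W=\iint\tau\big[u_t^2+u_\theta^2+(\gamma'^2+\gamma'')(1-e^{-u})+2\gamma'u_t\big]-\iint\tau'u_t.$$

Let $\tau$ increase to one with $\tau'$ bounded. The last integral tends to zero. Moreover $\gamma'\ge2-1/L$, $\gamma''\ge0$ and $\int\gamma''dt=2/L$. Hence

$$\iint2\gamma'u_t=-2\iint\gamma''u\ge-16\pi.$$

Combining these facts with (5) proves (4). ∎

THEOREM 3. *In the Euclidean plane, as $K\to0$,*

$$n(K)=\frac{8\ln(1/K)+O(\ln\ln(1/K))}{K}.$$

*Proof.* Lemma 4 gives the upper bound. For the lower bound, consider a normalized problem with $n\le9L/K$. Some $j$ has $s_j\ge1/n$. Rescale so that $|a_j|=1$. By Lemma 5, on $\Gamma_j$,

$$U\ge\frac{K^{11K}}{9L}-K^2\ge\frac1{10L}.$$

This circle meets the unit disk. By the maximum principle, $U$ attains at least $1/(10L)$ on every circle $|z|=e^t$ with $t\ge0$. For $0\le t\le1$ we have $g=O(KL)$. So the function of Lemma 6 satisfies

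$$\max_\theta u(t,\theta)\ge L-2\ln L-O(1),\qquad0\le t\le1.$$

Let $Y$ be the least value of $\max_\theta u-\min_\theta u$ for $t\in[0,1]$, attained at $t^*$. The Cauchy–Schwarz inequality gives $\iint u_\theta^2\ge Y^2/(2\pi)$. Also $u(t^*,\theta)\ge M$ for all $\theta$, where $M=L-2\ln L-Y-O(1)$.

For each $\theta$, then, $u$ rises from zero to at least $M$ and returns to zero. With $\beta=2-1/L$,

$$\int\big[u_t^2+\beta^2(1-e^{-u})\big]dt\ge2\beta\int|u_t|\,(1-e^{-u})\,dt\ge4\beta(M-1).$$

Substitute these bounds in (4) and divide by $2\pi$:

$$Kn\ge8L-16\ln L-8Y+\frac{Y^2}{4\pi^2}-O(1)\ge8L-16\ln L-O(1).\qquad∎$$

## 4. EQUAL WEIGHTS

Equal weights rule out the amplification used in Lemma 4. We show that regular polygons are then asymptotically the smallest exceptional problems.

Let $\phi$ be analytic and one-to-one in the unit disk $\mathbb D$, with $\phi(0)=0$. Let $E(\phi)$ be the compact set of those $b$ for which $1-b\phi$ has no zero in $\mathbb D$. Define polynomials $c_m(b)$, and a function $Q$ on $E(\phi)$, by

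$$\ln(1-b\phi(\zeta))=\sum_{m\ge1}c_m(b)\zeta^m,\qquad Q(b)=\sum_{m\ge1}|c_m(b)|^2.$$

The next lemma uses the classical area method. The inequalities (6) are of Grunsky type for nonoverlapping domains (see Hummel 1972 and Duren 1983). We include their short derivation.

LEMMA 7. *(i) Uniformly in $\phi$ and $b\in E(\phi)$, $\sum_{m\ge M}|c_m(b)|^2=O(M^{-1}\ln2M)$ for $M\ge1$.*

*(ii) If $\mu$ is a probability measure on $E(\phi)$ with $\int b^kd\mu=0$ for all $k\ge1$, then $\int Q\,d\mu\le\pi^2/6$.*

*Proof.* (i) For $b\ne0$ the function $f=1-b\phi$ is one-to-one and omits zero. Koebe's quarter theorem gives $|f'/f|\le4/(1-|\zeta|^2)$. Hence $\big|\ln|f|\big|\le2\ln\frac{1+r}{1-r}$ on $|\zeta|\le r$, and

$$\pi\sum_mm|c_m|^2r^{2m}=\int_{f(r\mathbb D)}\frac{dA(y)}{|y|^2}\le8\pi\ln\frac{1+r}{1-r}.$$

Taking $r=1-1/(2M)$ gives the stated bound for the terms with $M\le m<2M$. Now sum over dyadic blocks.

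(ii) Replace $\phi(\zeta)$ by $\phi(r\zeta)$, with $r\uparrow1$ at the end. This multiplies $c_m$ by $r^m$. We may thus assume that $1/\phi$ maps the unit circle onto an analytic Jordan curve whose interior $D$ contains the origin and the support of $\mu$. Let $\psi$ map $\mathbb D$ conformally onto $D$ with $\psi(0)=0$, and write

$$\ln(1-\psi(\xi)\phi(\zeta))=\sum_{m,k\ge1}c_{mk}\zeta^m\xi^k.$$

Let $H$ be harmonic in $D$ with boundary values $|c_m|^2$. Then $|c_m|^2\le H$ in $D$. By Runge's theorem, $H$ is a locally uniform limit of real parts of polynomials. The moment conditions therefore give

$$\int|c_m|^2d\mu\le\int H\,d\mu=H(0)=\sum_k|c_{mk}|^2.$$

The function $\ln(1-\phi(\zeta')/\phi(\zeta))-\ln(1-\zeta'/\zeta)$ extends analytically to $(\zeta,\zeta')\in\mathbb D^2$. Consequently

$$c_m(1/\phi(\zeta))=-\zeta^{-m}/m+\sum_{l\ge0}\beta_l\zeta^l$$

for some coefficients $\beta_l$. Green's formula yields

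$$\sum_kk|c_{mk}|^2=\frac1\pi\int_D|c_m'|^2dA=\frac1m-\sum_ll|\beta_l|^2.$$

The roles of $\phi$ and $\psi$ can be exchanged, so

$$\sum_kk|c_{mk}|^2\le\frac1m,\qquad\sum_mm|c_{mk}|^2\le\frac1k. \tag{6}$$

Finally,

$$\int Q\,d\mu\le\sum_{m,k}|c_{mk}|^2\le\frac12\sum_{m,k}\Big(\frac km+\frac mk\Big)|c_{mk}|^2\le\sum_m\frac1{m^2}=\frac{\pi^2}6.\qquad∎$$

THEOREM 4. *In the Euclidean plane, $\lim_{K\to0}K^2\,\bar n(K)=24/\pi^2$.*

*Proof.* Fix $\nu>24/\pi^2$ and place unit weights at the $n$th roots of unity $\eta$, where $n=\lceil\nu/K^2\rceil$. For $\eta\ne1$ put $f_\eta=\ln|1-\eta|$. Then $|f_\eta|\le\ln n$, $\sum f_\eta=\ln n$, and

$$\frac1n\sum_{\eta\ne1}f_\eta^2\to\frac1{2\pi}\int_0^{2\pi}\ln^2|1-e^{i\theta}|\,d\theta=\frac{\pi^2}{12}.$$

The inequality $e^x-1\ge x+\frac12x^2e^{-|x|}$ gives $C(1)-C(0)\ge-1+\nu\pi^2/24-o(1)>0$. So these problems are exceptional for small $K$, which proves the upper bound.

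For the lower bound, take a sequence of exceptional problems with unit weights, $K\to0$ and $K^2n\to\nu<3$. We must show that $\nu\ge24/\pi^2$. Put a minimizer at the origin, and scale so that $|a_1|=\min_j|a_j|=1$. Write $F=C-C(0)\ge0$ and $b_j=1/a_j$. Let $\mu_K$ be the uniform probability measure on the $b_j$. Pass to a subsequence along which $\mu_K$ converges weakly to a measure $\mu$ on the closed unit disk.

For $|z|<1$,

$$0\le\frac{F(z)}{Kn}=\int|b|^{-K}\,\frac{|1-bz|^K-1}K\,d\mu_K(b)\to\int\ln|1-bz|\,d\mu(b).$$

Here the integrand, taken as zero at $b=0$, converges uniformly on $|b|\le1$. The limit is harmonic, nonnegative, and zero at the origin, so it vanishes identically. Its Taylor coefficients show that

$$\int b^k\,d\mu=0,\qquad k\ge1. \tag{7}$$

Fix $R>2$ and $0<\lambda<1$. Normalizing the problem divides the weights by $\sum|a_j|^{K-2}\le n\le3/K^2$. Lemma 5 therefore gives $F\ge K^{11K}-3K|a_j|^2$ on $\Gamma_j$. For small $K$ this exceeds $\lambda$ whenever $|a_j|\le2R$.

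Let $\Omega$ be the component containing the origin of the set $\{|z|<R,\ F(z)<\lambda\}$. The circles $\Gamma_j$ keep all demand points out of its closure. By the maximum principle, $\Omega$ is simply connected. Let $\phi_K$ map $\mathbb D$ conformally onto $\Omega$ with $\phi_K(0)=0$, and let $Q_K$ be the associated function $Q$. Let $\omega$ be harmonic measure at the origin, that is, the distribution of the boundary values of $\phi_K$.

For $f_j(z)=\ln|1-b_jz|$, the mean value property and Parseval's identity give

$$\int f_j\,d\omega=0,\qquad\int f_j^2\,d\omega=\tfrac12Q_K(b_j).$$

By Lemma 7(i), $Q_K=O(1)$. Since $f_1\ge\ln(R-1)$ on $|z|=R$, that circle has $\omega$-measure at most $\varepsilon_R=O(1/\ln^2(R-1))$. On the rest of $\partial\Omega$ we have $F=\lambda$.

Now $F=\sum|a_j|^K(e^{Kf_j}-1)$, and $f_j\le\ln(1+R)$ on $\partial\Omega$. Using $e^x-1\le x+\frac12x^2e^{\max(x,0)}$, we obtain

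$$\lambda(1-\varepsilon_R)\le\int F\,d\omega\le\frac{K^2(1+R)^K}4\sum_j|a_j|^KQ_K(b_j).$$

If $|b_j|\le1/(2R)$, then $|f_j|\le2R|b_j|$ on $\partial\Omega$. Hence $Q_K(b_j)=O(R^2|b_j|^2)$ for all $j$. It follows that $(|a_j|^K-1)Q_K(b_j)\to0$ uniformly in $j$, and so

$$\lambda(1-\varepsilon_R)\le\frac{K^2n}4\int Q_K\,d\mu_K+o(1). \tag{8}$$

The maps $\phi_K$ are bounded by $R$. Along a further subsequence they converge locally uniformly to a map $\phi$ that is one-to-one or identically zero. For each $m$, the polynomials $c_m$ then converge uniformly on $|b|\le1$. Lemma 7(i) controls the tails of the series uniformly.

If $\phi\equiv0$, the integral in (8) tends to zero. Otherwise Hurwitz's theorem places the support of $\mu$ in $E(\phi)$. By (7) and Lemma 7(ii), the upper limit of the integral is then at most $\pi^2/6$. In either case $\lambda(1-\varepsilon_R)\le\nu\pi^2/24$. Letting $R\to\infty$ and $\lambda\to1$ completes the proof. ∎

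The planar results can also be read as conditions on $K$. Fix $\epsilon>0$ and let $n$ be sufficiently large. Comparing the demand points solves every Euclidean planar problem with $n$ points if $K\le(8-\epsilon)(\ln n)/n$. With equal weights it suffices that $K\le(\sqrt{24}/\pi-\epsilon)/\sqrt n$. Neither constant can be increased. These statements are asymptotic, and Theorem 1 supplies the explicit guarantee for a given $n$. The best constant in Theorem 2 for a fixed space remains undetermined.
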